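# The Minimax Risk of One-Shot Distributed Learning of Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a halfspace with margin $\theta$ can be learned when each of $K$ clients holds $n$ i.i.d. examples and sends one $b$-bit message to a server. Two protocols are immediate: use the model of a single client, or forward compressed examples. Up to logarithms, the better of the two has error

$$\min\Big\{\frac1{\theta^2n},\ \frac1{\theta^2nK}+\frac1{\theta^4Kb}\Big\}.$$

We prove that this is the minimax risk, up to an arbitrarily small power of $nK/\theta$, when $\theta$ is small, $n\ge\theta^{-4}$, and a message is long enough to hold one model. We also determine the small gain that collaboration does provide. When the local datasets are large compared with the total communication, and $K$ is at least polylogarithmic, the minimax risk is of order $K^{-\Theta(\theta^2)}/(\theta^2n)$. It is attained by a new protocol in which each client sends either a model or one misclassified example with a mistake count.

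## 1 Introduction

A distributed learning protocol is *one-shot* if every client sends a single message, from which a server builds the final model. Common protocols average locally trained parameters [1] or form an ensemble of local support vector machines [2]. The hope is that $K$ clients with $n$ examples each will do about as well as one machine with $nK$ examples. Averaging can fall far short of this, because it preserves the bias of the local models [3]. This failure does not tell us whether the fault lies with averaging or with the single round of communication.

For parameter estimation with smooth convex losses in a fixed dimension $d$, the answer is known. The best one-shot protocol improves on a single client by a factor of roughly $(Kb)^{1/d}$, until it reaches the centralized rate [4]. A non-convex counterpart is given in [5]. These results do not cover realizable classification, where the rates are fast and are governed by the margin. For linear classification, interactive protocols need little communication [6, 7]. Lower bounds are known for worst-case splits or orderings of the data [7, 8, 9]. The closest work is that of Dagan and Feldman [10], who prove that interaction is necessary when each client holds one example and sends a message much shorter than an example. None of these bounds addresses clients that hold large samples from a common distribution and can transmit an entire model. To our knowledge, it was not known whether such clients can reach the centralized rate in one round.

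In this work, we show that they cannot, and we determine what they can do. To get polynomially below the error of one client, a protocol must use essentially as many bits as it takes to forward a sufficient training set (Theorem 1). With much less communication, the error falls by a factor of at most $K^{O(\theta^2)}$ (Theorem 2). A gain of $K^{\Omega(\theta^2)}$ is nevertheless achievable (Theorem 3). The lower bounds allow arbitrary encoders, public randomness, and nonlinear output classifiers.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $(x)_+=\max(x,0)$. Mutual information, relative entropy and total variation distance are $I(\cdot\,;\cdot)$, $D_{KL}$ and $\mathrm{TV}$. Logarithms are natural unless indicated. The positive constants $c,C$ may change from line to line, and are absolute unless a dependence is stated.

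## 2 Preliminaries and problem setup

Let $0<\theta\le1/2$. A distribution $D$ on $\mathbb R^d\times\{\pm1\}$ has *margin $\theta$* if, for some $w$ with $\|w\|\le1$, almost surely $\|X\|\le1$ and $Y\langle w,X\rangle\ge\theta$. The error of a classifier $h$ is $\mathrm{err}_D(h)=\mathbb P(h(X)\ne Y)$.

**Problem setup.** Client $i\in[K]$ holds $S_i\sim D^{\otimes n}$, independently of the other clients. From $S_i$ and public randomness, it computes a message $\Pi_i\in\{0,1\}^b$. From $\Pi_{1:K}$ and the public randomness, the server produces a measurable classifier $h$. The dimension-free minimax risk is

$$\mathcal E=\mathcal E(\theta,n,K,b)=\sup_d\ \inf_{\text{protocols}}\ \sup_{D\text{ with margin }\theta}\mathbb E\,\mathrm{err}_D(h).$$

Throughout, we put

$$N=nK/\theta,\qquad b_0=\lceil C_0\theta^{-2}\log^2N\rceil,$$

where $C_0$ is a sufficiently large constant. After a random projection, $b_0$ bits describe one model or one example. The following baselines are standard.

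**Proposition 1.**

i) $\mathcal E\ge c\min\{1,1/(\theta^2nK)\}$.

ii) If $b\ge b_0$, then $\displaystyle \mathcal E\le C\min\Big\{\frac{b_0}n,\ \frac{b_0}{nK}+\frac{b_0^2}{Kb}\Big\}$.

A short proof is in Appendix B.1. For $b=b_0$ and large $n$, the two bounds differ by a factor of about $K$, which is the entire potential benefit of collaboration.

## 3 Information-theoretic lower bounds

Both lower bounds use the same mechanism. A rare positive class lies next to one of many negative clusters. Even a server that has located the positive class needs information about the neighboring cluster in order to separate the two. No single client has enough positive examples to tell which cluster is the neighbor. It must therefore spread its bits over all of them.

### 3.1 Total communication

**Theorem 1.** *For every $\eta\in(0,1]$ and $R\ge1$, there are $c,C,\theta_0>0$, depending only on $\eta$ and $R$, with the following property. If $\theta\le\theta_0$ and $n,K,b\le\theta^{-R}$, then*

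$$\mathcal E\ge\frac{c}{\log^C(1/\theta)}\min\Big\{\frac{1}{\theta^{2-\eta}n},\ \frac1{\sqrt n},\ \frac1{\theta^4Kb}\Big\}.$$

*The bound already holds in dimension $2\lfloor\theta^{-2}\rfloor+1$.*

The proof is in Appendix B.2. The middle term can be dropped when $n\ge\theta^{-4}$. In that case, reaching an error $\epsilon$ polynomially below $1/(\theta^2n)$ takes about $1/(\theta^4\epsilon)$ bits in total. This is the cost of forwarding $1/(\theta^2\epsilon)$ examples at $1/\theta^2$ bits each.

Hiding one relevant coordinate among many is a familiar device [11], as is bounding the Fisher information of a message [12]. Two further features are needed here, because a client may see many examples from each cluster. First, our clusters overlap, so the advantage of averaging within a cluster is offset by the number of clusters. Second, we disguise the relevant cluster by moment matching, in the manner of [10, 13].

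### 3.2 Number of clients

The next bound places no restriction on $n$, $K$ or $b$, and its first term has no logarithmic loss.

**Theorem 2.** *For every $\eta\in(0,1]$, there are $c,C,\theta_0>0$, depending only on $\eta$, such that for $\theta\le\theta_0$,*

$$\mathcal E\ge c\min\Big\{\frac{K^{-C\theta^2}}{\theta^2n},\ \frac{\theta^2}{Kb\,N^\eta}\Big\}.$$

The proof is in Appendix B.3. When the first term is the smaller one, lowering the error of a single client by a large constant factor requires $\exp(\Omega(\theta^{-2}))$ clients.

**Remark 1.** The single round is essential. With interaction, the clients can run the perceptron algorithm on the pooled, projected data by broadcasting $O(\theta^{-2})$ examples, as in [6]. This attains the centralized rate up to logarithms.

## 4 A protocol that gains from many clients

Let $k=\lfloor K/2\rfloor\ge1$, $r=\lfloor n/2\rfloor$ and $\alpha=k^{-1/8}/4$. All examples are first projected and rounded as in Appendix B.1. Each of $2k$ clients then fits a large-margin separator to its first $r$ examples. Any fitting rule can be used, provided that it is the same for all clients.

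The first $k$ clients send their models $W_1,\dots,W_k$. Each of the other $k$ clients tests its own model on its next $r$ examples. It sends the number $C_i$ of mistakes and one uniformly chosen misclassified example $Z_i$, which is arbitrary if $C_i=0$.

For a labeled example $z$, let $\chi_l(z)$ indicate that $W_l$ misclassifies $z$. Define

$$\hat p(z)=\frac1k\sum_{l}\chi_l(z),\qquad f_\lambda(z)=\sum_l\lambda_l\chi_l(z),\qquad \ell_\lambda(z)=(4f_\lambda(z)-1)_+.$$

Let $\Delta$ be the set of probability vectors $\lambda\in\mathbb R^k$ whose entries are at most $1/(\alpha k)$. With the convention $0/0=0$, the server minimizes

$$\hat L(\lambda)=\frac1k\sum_{i=1}^k\frac{C_i}{r}\,\frac{\ell_\lambda(Z_i)}{\hat p(Z_i)}$$

over $\Delta$. This is a linear program. The output is the majority vote of the local models, weighted by a minimizer $\hat\lambda$.

**Theorem 3.** *If $b\ge b_0$ and $n\ge C\theta^{-2}$, then*

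$$\mathcal E\le\frac{C}{\theta^2n}\Big(K^{-c\theta^2}+K^{-1/4}\log^2N\Big).$$

*For $K\ge2$, the protocol above attains this bound.*

The proof is in Appendix B.4. Since no model has much weight, the vote can fail only at points where a noticeable fraction of the local models fail. Such points are well represented among the transmitted mistakes, so the server can estimate the risk of every admissible vote. A good vote exists because every small set of examples is unusually well sampled by some fraction of the clients. This last step uses the minimax argument behind hard-core sets [14].

## 5 The minimax risk

**Corollary 1.** *Suppose that $b\ge b_0$, and let*

$$\mathcal R=\min\Big\{\frac1{\theta^2n},\ \frac1{\theta^2nK}+\frac1{\theta^4Kb}\Big\}.$$

i) *For every $\eta\in(0,1]$, if $\theta\le\theta_0(\eta)$ and $n\ge\theta^{-4}$, then*

$$c(\eta)\,N^{-\eta}\,\mathcal R\le\mathcal E\le C\log^4(N)\,\mathcal R.$$

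ii) *If $\theta\le c$, $n\ge(Kb/\theta^4)^2$ and $K\ge\log^{16}N$, then*

$$c\,\frac{K^{-C\theta^2}}{\theta^2n}\le\mathcal E\le C\,\frac{K^{-c\theta^2}}{\theta^2n}.$$

The proof is in Appendix B.5.

## 6 Concluding remarks

For small margins and large local datasets, one round of communication is essentially no more powerful than choosing between one client's model and forwarding data. When communication is scarce, the remaining gain is $K^{\Theta(\theta^2)}$. We leave three questions open: (i) whether the term $n^{-1/2}$ can be removed from Theorem 1, which would extend the characterization to $n<\theta^{-4}$; (ii) whether the slack $\theta^\eta$ in that theorem can be made logarithmic; and (iii) the constant in the exponent $\Theta(\theta^2)$.

# Appendices

Appendix A collects standard tools. Appendix B proves the main results, followed by two lemmas used in the lower bounds.

## A Standard tools

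**(T1) Coupling.** Suppose a random distribution puts expected mass at most $\delta$ outside a good set, which may also be random. Conditioning the distribution on that set changes the expected error of any protocol by at most $(nK+1)\delta$. To see this, couple the training examples and one test example. If the good set is null, substitute any admissible distribution. Encoders are extended arbitrarily to inadmissible inputs.

**(T2) Gaussian log-Sobolev and transport inequalities** [15]. If $\gamma$ is Gaussian with covariance $\sigma^2\mathrm I$, then

$$D_{KL}(\nu\|\gamma)\le\frac{\sigma^2}2\int\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|^2d\nu,\qquad \int f\,d\nu-\int f\,d\gamma\le\sigma\,\mathrm{Lip}(f)\sqrt{2D_{KL}(\nu\|\gamma)}.$$

**(T3) Margin bound** [16]. Draw $t$ i.i.d. examples from a distribution with margin $\theta'$. Among vectors in the unit ball that have margin $\theta'$ on these examples, the largest error has expectation at most $2/(\theta'\sqrt t)$.

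**(T4) Sums of random matrices** [17]. Independent positive semidefinite $n\times n$ matrices $B_j$ satisfy

$$\mathbb E\Big\|\sum_jB_j\Big\|\le2\Big\|\sum_j\mathbb EB_j\Big\|+C\log(2n)\,\mathbb E\max_j\|B_j\|.$$

## B Proofs

### B.1 Proof of Proposition 1

Any $\lfloor\theta^{-2}\rfloor$ orthonormal vectors are shattered with margin $\theta$. Part i is therefore the classical lower bound for realizable prediction from $nK$ examples [18].

For part ii, we project and round, as is done for support vector machines in [19]; see [20] for the projection of individual clients' models. Let $G$ be a public $m\times d$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, where $m=\lceil C\theta^{-2}\log N\rceil$. Let $w$ witness the margin. By the Johnson–Lindenstrauss lemma, with probability at least $1-N^{-3}$ over $G$ and $(X,Y)$,

$$\|Gw\|\le2,\qquad\|GX\|\le2,\qquad Y\langle Gw,GX\rangle\ge3\theta/4.$$

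Round $Gw/2$ and $GX/2$ to a $(\theta/32)$-net $\mathcal V$ of the unit ball, with $|\mathcal V|\le(96/\theta)^m$. The remaining margin is at least $3\theta/16-\theta/16=\theta/8$.

By (T1), we may therefore assume that the data lie in $\mathcal V\times\{\pm1\}$ and that some vector in $\mathcal V$ has margin $\theta/8$. This costs at most $2N^{-2}$, which all our upper bounds absorb. An element of $\mathcal V$, a label, and an integer at most $n$ together fit in $b_0$ bits.

By a union bound, any vector in $\mathcal V$ chosen to be consistent with $s$ examples has error above $x$ with probability at most $|\mathcal V|e^{-sx}$. Hence

$$(\mathbb E\,\mathrm{err}^2)^{1/2}\le Cb_0/s.\tag{1}$$

Apply (1) either to one client's model, with $s=n$, or to forwarded examples, with $s=K\min\{n,\lfloor b/b_0\rfloor\}$. ∎

### B.2 Proof of Theorem 1

In both lower bounds we put a prior on $D$, so we may assume that the protocol is deterministic. We use the following lemma, proved in Appendix B.6.

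**Lemma 1.** *Let $V$ be a random matrix with rows $v_1,\dots,v_M\in\mathbb R^m$, and let $J\in[M]$ be random. Suppose that the data of client $i$ are a function of $\omega_i$ and $A_iV+G_i$, where the matrix $A_i$ is a function of $\omega_i$. Let the $\sigma$-field $\mathcal F$ contain $J$, $\omega_{1:K}$ and $(v_j)_{j\ne J}$. Assume that:*

- *given $(\mathcal F,V)$, the $G_i$ are independent standard Gaussian matrices;*
- *given $\mathcal F$, the vector $v_J$ is Gaussian with covariance $\sigma^2\mathrm I$, where $0<\sigma\le1$.*

*Then there are functions $\mathcal I_{ij}(\omega_i,V)\ge0$ such that*

$$\mathcal I_{ij}\le2b\|A_ie_j\|^2,\qquad\sum_j\mathcal I_{ij}\le2b\|A_i\|^2,\qquad I(v_J;\Pi_{1:K}\mid\mathcal F)\le\frac12\sum_i\mathbb E\,\mathcal I_{iJ},$$

*where $A_ie_j$ is the $j$th column of $A_i$.*

**Parameters.** Constants may now depend on $\eta$ and $R$. Set

$$m=\lfloor\theta^{-2}\rfloor,\qquad\tau=\log m,\qquad\rho=\frac{2\tau}{\sqrt m},\qquad T=m^{1-\eta/2},$$

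$$q=\tau^{-7}\min\Big\{\frac Tn,\ \frac1{\sqrt n},\ \frac{m^2}{Kb}\Big\},\qquad M=\max\{n,\lceil1/q\rceil\}.$$

We take $m$ large, and call a quantity *negligible* if it is smaller than every fixed power of $1/m$. The numbers $n,K,M,1/q$ are polynomially bounded in $m$, and $1\le Mq\le T$.

Let $\kappa\ge1$ be a constant integer, chosen in Lemma 2 below, and let $\gamma=\mathcal N(0,1)$. Choose a function $\varphi$ that is a polynomial of degree at most $\kappa$ on $[-1,1]$, vanishes elsewhere, and satisfies

$$\int z^l\varphi(z)\,d\gamma(z)=\int z^l\,d\mathcal N(\tau,1)(z),\qquad 0\le l\le\kappa.$$

The matrix of this linear system is an invertible Gram matrix that depends only on $\kappa$. Thus $|\varphi|\le1/\beta$, where $\beta=c\tau^{-\kappa}\le1$. Consequently,

$$Q=(1-\beta\varphi)\gamma+\beta\,\mathcal N(\tau,1)$$

is a probability measure whose first $\kappa$ moments agree with those of $\gamma$. Put $p=\beta q$.

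**The distribution.** Independently draw $J$ uniformly from $[M]$, $w$ uniformly from $\{\pm m^{-1/2}\}^m$, and $v_1,\dots,v_M\sim\mathcal N(0,\mathrm I_m)$. An example is generated as follows.

1. The label $Y$ is $+1$ with probability $p$.
2. The *memberships* $a_1,\dots,a_M$ are i.i.d. Bernoulli$(q)$, except that $a_J=0$ when $Y=+1$.
3. The *address* $u\in\mathbb R^m$ is standard Gaussian on $w^\perp$. Independently, $\langle w,u\rangle$ has law $\mathcal N(\tau,1)$ if $Y=+1$, law $Q$ if $a_J=1$, and law $\gamma$ otherwise.
4. The *content* is $s=\rho\sum_j(a_j-q)v_j+g$, where $g\sim\mathcal N(0,\mathrm I_m)$.

The feature vector is $X=(u,s,\sqrt m)/(3\sqrt m)$.

**Margin.** The following statements hold outside an event of negligible probability, taken over the prior and one example.

We have $\sum_j(a_j-q)^2\le3T\le\rho^{-2}$. Given such memberships, $s$ is Gaussian with covariance at most $2\mathrm I$. Gaussian tail bounds then give $\|u\|^2\le2m$, $\|s\|^2\le3m$, $\|v_J\|^2=(1+o(1))m$, and

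$$\langle v_J,s\rangle/\sqrt m=2\tau a_J+o(\tau).$$

Moreover, $\langle w,u\rangle$ equals $\tau+o(\tau)$ for a positive example, is at most $\tau+o(\tau)$ when $a_J=1$, and is $o(\tau)$ otherwise. In all three cases,

$$Y\big(\langle w,u\rangle-\langle v_J,s\rangle/\sqrt m-\tau/2\big)\ge\tau/4.$$

Hence $\|X\|\le1$, and the vector $\frac12\big(w,-v_J/\sqrt m,-\tau/(2\sqrt m)\big)$ has norm at most $1$ and margin at least $\tau/(24\sqrt m)\ge\theta$. By (T1), it suffices to prove the lower bound for this distribution.

**Information in the messages.** Let $\omega_i$ consist of the labels, memberships and addresses of client $i$. Let $\bar A_i$ be its $n\times M$ matrix of centered memberships. Lemma 1 applies with $A_i=\rho\bar A_i$, $\sigma=1$, and $\mathcal F$ generated by $J$, $w$, $(v_j)_{j\ne J}$ and $\omega_{1:K}$. Note that $V$ is independent of $(J,\omega_i)$.

Fix a client and omit its index. Let $P_j$ be the law of $\omega$ given $J=j$, averaged over $w$. Obtain $P_j'$ from $P_j$ by replacing the addresses of all negative examples with independent standard Gaussian vectors. The next lemma is proved in Appendix B.7.

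**Lemma 2.** *If $\kappa$ is a sufficiently large constant, then $\mathrm{TV}(P_j,P_j')\le q/n$ for all large $m$.*

Define $P_0$ like $P_j'$, but without forcing $a_j=0$ for positive examples. This law does not depend on $j$. If $t_+$ is the number of positive examples, then $dP_j'/dP_0\le(1-q)^{-t_+}$. Under $P_0$, the matrix $\bar A$ has i.i.d. centered entries and is independent of $t_+$. We have

$$\mathbb E_0(1-q)^{-t_+}\le e^{2nq^2}\le2.$$

Applying (T4) to the outer products of the columns of $\bar A$ gives

$$\mathbb E_0\|\bar A\|^2\le2Mq+C\log(2n)(nq+\log M)\le C\tau^2Mq.$$

Since $\mathcal I_j\le2b\rho^2n$, Lemmas 1 and 2 yield

$$\mathbb E\,\mathcal I_J=\frac1M\sum_j\mathbb E_{P_j}\mathcal I_j\le2b\rho^2q+\frac1M\,\mathbb E_0\Big[(1-q)^{-t_+}\sum_j\mathcal I_j\Big]\le Cb\rho^2\tau^2q.$$

Write $\mathsf I=I(v_J;\Pi_{1:K}\mid\mathcal F)$. Summing over the clients, we obtain

$$\rho^2\,\mathsf I\le CKbq\,\tau^6/m^2\le C/\tau.\tag{2}$$

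**Error of the server.** For $z\in\mathbb R^m$, let $\Phi(z)$ be the probability that $h$ predicts $+1$ on a fresh point with address $u\sim\mathcal N(\tau w,\mathrm I)$ and content

$$z+\rho\sum_{j\ne J}(a_j-q)v_j+g.$$

The function $\Phi$ is determined by $(\mathcal F,\Pi_{1:K})$. It is $\frac12$-Lipschitz because of the noise $g$. Therefore

$$H(v)=\Phi(-q\rho v)-\Phi((1-q)\rho v)$$

is $\frac\rho2$-Lipschitz.

The positive examples have mass $p$. The negative examples with $a_J=1$ whose address comes from the component $\mathcal N(\tau,1)$ of $Q$ have mass $(1-p)q\beta\ge p/2$. Counting errors on these two groups alone,

$$\mathrm{err}(h)\ge\frac p2\big(1-H(v_J)\big).$$

The mean of $H$ under a standard Gaussian is at most

$$\mathrm{TV}\Big(\mathcal N\big(0,(1+q^2\rho^2)\mathrm I\big),\ \mathcal N\big(0,(1+(1-q)^2\rho^2)\mathrm I\big)\Big)\le C\rho^2\sqrt m=o(1).$$

Apply the transport inequality (T2) to the law of $v_J$ given $(\mathcal F,\Pi_{1:K})$. By Jensen's inequality and (2),

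$$\mathbb EH(v_J)\le o(1)+\rho\sqrt{\mathsf I/2}=o(1).$$

The expected error is thus at least $p/4=\beta q/4$, which proves the theorem. ∎

### B.3 Proof of Theorem 2

If $b>n$, the claim follows from Proposition 1(i). Assume that $b\le n$.

Let $C_1$ be a large absolute constant, and then let $c_1=c_1(\eta)$ be small. Set

$$\rho=16\theta,\qquad m=\lceil C_1\rho^{-2}\log N\rceil,\qquad t=\lfloor c_1\rho^{-2}\rfloor.$$

We choose $\theta_0$ small enough that $t\ge1$ and $N\ge1/\theta$ is large. Put

$$p_0=\min\Big\{\frac{t\,(4K)^{-1/t}}{2en},\ \frac{\theta^2}{KbN^\eta}\Big\},\qquad M=\lceil1/p_0\rceil,\qquad p=\frac1{M+1}.$$

Then $p_0\ge N^{-3}$, $M\le N^4$ and $p_0/3\le p\le p_0$.

**The distribution.** Independently draw $J$ uniformly from $[M]$, standard Gaussian vectors $v_1,\dots,v_M\in\mathbb R^m$, and $\zeta\sim\mathcal N(0,(1-\rho^2)\mathrm I)$. Set $w=\rho v_J+\zeta$. Given $(J,w)$, the vector $v_J$ has law

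$$\gamma_w=\mathcal N(\rho w,(1-\rho^2)\mathrm I).$$

Each example picks a component uniformly from $\{0,\dots,M\}$. In component $0$, the label is $+1$ and $s\sim\mathcal N(\rho w,(2-\rho^2)\mathrm I)$. In component $j\ge1$, the label is $-1$ and $s=v_j+g$, with $g$ standard Gaussian. The feature vector is $X=(s,\sqrt m)/(2\sqrt m)$.

**Margin.** Given the component and $J$, the quantity $\langle\zeta,s\rangle/m$ is an average of $m$ i.i.d. subexponential variables. Their mean is $\rho(1-\rho^2)$ for a positive example and $0$ for a negative one. By Bernstein's inequality, with probability at least $1-N^{-6}$,

$$\|s\|^2\le3m,\qquad\|\zeta\|^2\le2m,\qquad Y\big(\langle\zeta,s\rangle/m-\rho/2\big)\ge\rho/4.$$

On this event $\|X\|\le1$, and $\frac12(\zeta/\sqrt m,-\rho/2)$ has norm at most $1$ and margin at least $\rho/16=\theta$. The cost of applying (T1) is at most $N^{-5}=o(p)$.

**Information in the messages.** Let $t'=t+\lceil\log_2(4KM)\rceil$. We use the bound $\mathbb P(\mathrm{Bin}(n,p)\ge z)\le(enp/z)^z$. With probability at least $1/2$, every client has at most $t$ positive examples and at most $t'$ examples from each negative component. Condition on any such assignment of components. This does not change the prior.

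Let $\omega_i$ consist of the component indices and the positive examples of client $i$. The vectors $s$ of its negative examples form a matrix $A_iV+G_i$, where every row of $A_i$ is a standard basis vector. Thus $\|A_i\|^2\le t'$. Let $\mathcal F$ be generated by $J$, $w$, $(v_j)_{j\ne J}$ and $\omega_{1:K}$. Given $\mathcal F$, the law of $v_J$ is $\gamma_w$, so Lemma 1 applies.

Fix a client and condition on $V$, which is independent of $J$. Given $J=j$, the client's positive vectors have a joint Gaussian law $P_j$. Each has mean $\rho^2v_j$. Their joint covariance is at least the identity and does not depend on $j$.

Let $P_0$ be the centered Gaussian law with the same covariance. Under $P_j$,

$$\log\frac{dP_j}{dP_0}\sim\mathcal N(\delta_j^2/2,\ \delta_j^2),\qquad \delta_j^2\le t\rho^4\|v_j\|^2.$$

With probability at least $1-N^{-4}$, we have $\|v_j\|^2\le2m$, and hence $\delta_j^2\le4c_1C_1\log N$. For small $c_1$, it follows that, except with probability $2N^{-4}$,

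$$\log\frac{dP_j}{dP_0}\le\frac{\delta_j^2}2+\delta_j\sqrt{8\log N}\le\frac\eta2\log N.$$

Changing measure on this event and using $\sum_j\mathcal I_j\le2bt'$, we get

$$\mathbb E\,\mathcal I_J\le2bt'\Big(2N^{-4}+\frac{N^{\eta/2}}M\Big)\le\frac{6bt'N^{\eta/2}}M.$$

Since $1/M\le p_0$ and $\theta^2t'\le C\log N$, Lemma 1 gives

$$\mathsf I:=I(v_J;\Pi_{1:K}\mid\mathcal F)\le3\theta^2t'N^{-\eta/2}\le1/2.$$

**Error of the server.** Let $\Phi(v)$ be the probability that $h$ predicts $+1$ when $s=v+g$. A positive example has the law of $v+g$ with a fresh $v\sim\gamma_w$. Counting errors on components $0$ and $J$,

$$\mathrm{err}(h)\ge p\Big(1-\int\Phi\,d\gamma_w+\Phi(v_J)\Big).$$

By Pinsker's inequality, the right side has expectation at least $p(1-\sqrt{\mathsf I/2})\ge p/2$. Removing the conditioning on the components leaves $p/4$. Since $t\ge c\theta^{-2}$, the theorem follows. ∎

### B.4 Proof of Theorem 3

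The case $K=1$ follows from Proposition 1. Otherwise, make the reduction of Appendix B.1, and let $D$ denote the reduced distribution. Each local model is a vector in $\mathcal V$ with margin $\theta/8$ on its training examples.

Let $p(z)=\mathbb E\chi_1(z)$ and $\nu^2=\mathbb E(C_i/r)^2$. Given the client's model, $C_i$ is binomial. Jensen's inequality and (1) therefore give

$$\int p\,dD\le\big(\mathbb E\,\mathrm{err}(W_1)^2\big)^{1/2}\le\nu\le Cb_0/n.\tag{3}$$

The weighted vote errs at $z$ only if $f_\lambda(z)\ge1/2$. Its error is thus at most $L(\lambda):=\int\ell_\lambda\,dD$, and

$$\mathbb E\,\mathrm{err}(h)\le\mathbb E\min_\Delta L+2\,\mathbb E\sup_\Delta|\hat L-L|.\tag{4}$$

**Step 1: estimating the risk.** Every $\lambda\in\Delta$ satisfies $f_\lambda\le\hat p/\alpha$. Hence

$$\ell_\lambda/\hat p\le(4/\alpha)\,\mathbf 1\{\hat p>\alpha/4\}.\tag{5}$$

For every function $g$, the sampling rule gives $\mathbb E[(C_i/r)g(Z_i)]=\int pg\,dD$. Given $W_{1:k}$, the mean of $\hat L(\lambda)$ is therefore

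$$\tilde L(\lambda)=\int(p/\hat p)\,\ell_\lambda\,dD.$$

At each $z$, the Cauchy–Schwarz and Markov inequalities give

$$\mathbb E\big[|p-\hat p|\,\mathbf 1\{\hat p>\alpha/4\}\big]\le\sqrt{p/k}\,\sqrt{4p/\alpha}.$$

With (3) and (5), this shows that $\mathbb E\sup_\Delta|\tilde L-L|\le8\nu\alpha^{-3/2}k^{-1/2}$.

Next, let $c_i=C_i\mathbf 1\{\hat p(Z_i)>\alpha/4\}/(r\hat p(Z_i))$. The $i$th summand of $\hat L$ equals $(4c_if_\lambda(Z_i)-c_i)_+$. This is a $4$-Lipschitz function of $c_if_\lambda(Z_i)$ that vanishes at zero. With independent random signs $\varepsilon_i$, put

$$U_l=\frac1k\sum_i\varepsilon_ic_i\chi_l(Z_i).$$

Since $\sum_l\chi_l=k\hat p$, we have $\mathbb E\|U\|^2=\mathbb E[c_1^2\hat p(Z_1)]\le4\nu^2/\alpha$. Also, $\|\lambda\|^2\le1/(\alpha k)$ on $\Delta$. Symmetrization and contraction [15], applied conditionally on $W_{1:k}$, yield

$$\mathbb E\sup_\Delta|\hat L-\tilde L|\le16\,\mathbb E\sup_\Delta|\langle\lambda,U\rangle|\le32\nu\alpha^{-1}k^{-1/2}.$$

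As $\alpha=k^{-1/8}/4$, we conclude that

$$\mathbb E\sup_\Delta|\hat L-L|\le C\nu k^{-1/4}.\tag{6}$$

**Step 2: reweighting the law of a local model.** Let

$$t=\lceil(256/\theta)^2\rceil,\qquad\epsilon=e^2(t/r)(2\alpha)^{1/t}.$$

The assumption on $n$ ensures that $t\le r$ and $\epsilon\le1/2$. We claim that

$$\mathbb P(\mathrm{Bin}(r,\epsilon)\ge t)\ge2\alpha.\tag{7}$$

If $r\epsilon\ge t$, the probability is at least $1/2\ge2\alpha$. Otherwise, it is at least $(r\epsilon/t)^te^{-2r\epsilon}\ge(r\epsilon/(e^2t))^t=2\alpha$.

Consider functions $\Lambda:\mathcal V\to[0,1/(2\alpha)]$ with $\mathbb E\Lambda(W_1)=1$, and write $F_\Lambda(z)=\mathbb E[\Lambda(W_1)\chi_1(z)]$. By the finite-dimensional minimax theorem,

$$\min_\Lambda\int\big(F_\Lambda-\tfrac1{16}\big)_+dD=\max_{0\le g\le1}\ \min_\Lambda\int g\,\big(F_\Lambda-\tfrac1{16}\big)\,dD.\tag{8}$$

We show that (8) is at most $\epsilon$. A function $g$ with $\int g\,dD\le\epsilon$ contributes at most $\epsilon$.

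For any other $g$, the distribution $D_g=gD/\int g\,dD$ satisfies $\epsilon D_g\le D$. We can therefore generate each training example by tossing an $\epsilon$-coin, drawing from $D_g$ on heads and from the remainder of $D$ on tails. Let $B$ be the event of at least $t$ heads, and take

$$\Lambda(w)=\mathbb P(B\mid W_1=w)/\mathbb P(B).$$

This function is admissible by (7). Given $B$, the model $W_1$ has margin $\theta/8$ on $t$ i.i.d. examples from $D_g$. By (T3),

$$\int F_\Lambda\,dD_g=\mathbb E[\mathrm{err}_{D_g}(W_1)\mid B]\le1/16.$$

Thus $g$ contributes at most $0$, and (8) is at most $\epsilon$.

**Step 3: passing to the received models.** Fix a minimizer $\Lambda$ of the left side of (8), and set

$$\bar\Lambda=\frac1k\sum_l\Lambda(W_l),\qquad\hat F=\frac1k\sum_l\Lambda(W_l)\chi_l.$$

If $\bar\Lambda\ge1/2$, the weights $\lambda_l=\Lambda(W_l)/(k\bar\Lambda)$ belong to $\Delta$, and $f_\lambda\le2\hat F$. Using $(x-\frac12)_+\le x^2/2$,

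$$\ell_\lambda\le(8\hat F-1)_+\le8\big(F_\Lambda-\tfrac1{16}\big)_++32(\hat F-F_\Lambda)^2.$$

The variable $\hat F(z)$ has mean $F_\Lambda(z)$ and variance at most $p(z)/(4\alpha^2k)$. This case therefore contributes at most $8\epsilon+8\nu/(\alpha^2k)$ to $\mathbb E\min_\Delta L$.

By Chebyshev's inequality, $\mathbb P(\bar\Lambda<1/2)\le2/(\alpha k)$. On this event, use uniform weights, for which $L\le\frac4k\sum_l\mathrm{err}(W_l)$. By the Cauchy–Schwarz inequality and (3), the contribution is at most $4\nu\sqrt{2/(\alpha k)}$.

Together with (4) and (6), these bounds give $\mathbb E\,\mathrm{err}(h)\le8\epsilon+C\nu k^{-1/4}$. Finally, $\epsilon\le CK^{-c\theta^2}/(\theta^2n)$ and $\nu\le C\log^2(N)/(\theta^2n)$. ∎

### B.5 Proof of Corollary 1

The upper bound in part i is Proposition 1(ii). By Proposition 1(i), it suffices for the lower bound to assume $b\le n\theta^{-2}$ and prove

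$$\mathcal E\ge c(\eta)N^{-\eta}\min\{1/(\theta^2n),\ 1/(\theta^4Kb)\}.$$

If $\theta\ge N^{-\eta/12}$, apply Theorem 2 with $\eta/2$. Here $\theta^2N^{-\eta/2}\ge\theta^{-4}N^{-\eta}$, and $K^{-C\theta^2}\ge N^{-\eta}$ for small $\theta$.

If $\theta<N^{-\eta/12}$, apply Theorem 1 with $\eta/2$ and $R=2+12/\eta$. Its middle term is redundant because $n\ge\theta^{-4}$. Moreover, $\theta^{\eta/2}/\log^C(1/\theta)\ge c(\eta)N^{-\eta}$.

For part ii, the upper bound follows from Theorem 3, since $K^{-1/4}\log^2N\le K^{-1/8}$. For the lower bound, apply Theorem 2 with $\eta=1/4$. The assumption on $n$ gives $N\le n^{3/2}$ and $\theta^{-4}KbN^{1/4}\le n$, so the first term of the minimum is the smaller one. ∎

### B.6 Proof of Lemma 1

The argument combines the Fisher information bound of [12] with the use of the log-Sobolev inequality in [21].

Fix a client and its $\omega$. Let $F_\pi(\Theta)$ be the probability that it sends $\pi$ when its matrix is $\Theta+G$. Each $F_\pi$ is either identically zero, in which case we discard $\pi$, or positive and smooth. In the latter case,

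$$\Gamma_\pi:=\nabla\log F_\pi(\Theta)=\mathbb E[G\mid\Pi=\pi].$$

By Jensen's inequality,

$$e^{\|\Gamma_\pi\|_F^2}\le\mathbb E\big[e^{\langle\Gamma_\pi,G\rangle}\mid\Pi=\pi\big]\le e^{\|\Gamma_\pi\|_F^2/2}/F_\pi.$$

Hence $\sum_\pi F_\pi\|\Gamma_\pi\|_F^2\le2\sum_\pi F_\pi\log(1/F_\pi)\le2b$. At $\Theta=AV$, define

$$\mathcal I_j=\sum_\pi F_\pi\|\nabla_{v_j}\log F_\pi(AV)\|^2=\sum_\pi F_\pi\|\Gamma_\pi^{\top}Ae_j\|^2.$$

The first claim follows at once. The second follows from $\sum_j\|\Gamma_\pi^\top Ae_j\|^2\le\|A\|^2\|\Gamma_\pi\|_F^2$.

Given $\mathcal F$, the posterior density of $v_J$ relative to its Gaussian prior is proportional to $\prod_iF^{(i)}_{\Pi_i}(A_iV)$. By (T2),

$$I(v_J;\Pi_{1:K}\mid\mathcal F)\le\frac12\,\mathbb E\Big\|\sum_i\nabla_{v_J}\log F^{(i)}_{\Pi_i}(A_iV)\Big\|^2.$$

Given $(\mathcal F,V)$, the summands are independent and centered. The cross terms vanish, which proves the third claim. ∎

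### B.7 Proof of Lemma 2

Labels, memberships and positive addresses have the same joint law under $P_j$ and $P_j'$. Condition on the labels and memberships. Except with negligible probability, the number $t_+$ of positive examples and the number $t_j$ of examples with $a_j=1$ are both at most $2T$. Only the addresses of these $t_j$ examples differ between the two laws.

Write $dQ/d\gamma=1+\psi$, where $\psi(z)=\beta\big(e^{\tau z-\tau^2/2}-\varphi(z)\big)$. Let $\psi_l$ and $\varphi_l$ denote coefficients in the orthonormal Hermite basis. Moment matching gives $\psi_l=0$ for $l\le\kappa$. Also,

$$\psi_l^2\le2\tau^{2l}/l!+2\beta^2\varphi_l^2,\qquad\sum_l\beta^2\varphi_l^2\le1.$$

For $|x|\le1$, set $\xi(x)=\sum_{l>\kappa}\psi_l^2x^l$ and $y=\tau^2|x|$. Since $\kappa\ge1$,

$$|\xi(x)|\le4y^{\kappa+1}e^y,\qquad1+|\xi(x)|\le1+y^2e^y+2y^2\le e^{5y^2}.\tag{9}$$

Let $w,w'$ be independent draws from the posterior of $w$ given the positive addresses. For a standard Gaussian $u$, Hermite orthogonality gives

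$$\mathbb E_u\big[(1+\psi(\langle w,u\rangle))(1+\psi(\langle w',u\rangle))\big]=1+\xi(\langle w,w'\rangle).$$

Averaged over the positive addresses, the conditional $\chi^2$ divergence of $P_j$ from $P_j'$ therefore equals

$$\mathbb E\big(1+\xi(\langle w,w'\rangle)\big)^{t_j}-1.\tag{10}$$

Each positive address is $\tau w$ plus standard Gaussian noise, so the coordinates are observed independently. It follows that $\langle w,w'\rangle$ is an average of $m$ i.i.d. signs. With $\varsigma=t_+\tau^2/m$ and $Z\sim\gamma$, their mean is

$$\mathbb E\tanh^2(\varsigma+\sqrt\varsigma Z)\le\varsigma+\varsigma^2\le x_0/2,\qquad\text{where }x_0=m^{-\eta/4}.$$

By Hoeffding's inequality, $\mathbb P(|\langle w,w'\rangle|\ge x)\le2e^{-mx^2/8}$ for $x\ge x_0$. By (9), for large $m$,

$$(1+\xi(x))^{t_j}\le e^{10T\tau^4x^2}\le e^{mx^2/16}.$$

The overlap $\langle w,w'\rangle$ takes at most $m+1$ values. Those exceeding $x_0$ in absolute value thus contribute at most $2(m+1)e^{-mx_0^2/16}$ to (10), which is negligible.

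For the other values, $y\le m^{-\eta/8}$. If $\kappa>8/\eta$, the first bound in (9) shows that they contribute at most $Cm^{1-\eta\kappa/8}$.

Finally, $\mathrm{TV}\le\sqrt{\chi^2}$, and $q/n$ is bounded below by a power of $1/m$ that does not depend on $\kappa$. Taking $\kappa$ large enough proves the lemma. ∎
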